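# From At Most One to Exactly One: Which Games Have a Transitive Disc

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal decomposition writes a symmetric zero-sum game as a sum of disc games. Bertrand, Czarnecki and Gidel proved that at most one of these discs is transitive. Whether there is one can change when players are duplicated, that is, with the population. We determine which nondegenerate games have a transitive disc in no population, in some population, and in every population. Unless some mixture of players ties against everyone, a transitive disc exists near the Nash equilibrium, at position $(s+1)/2$, where $s$ is the size of the equilibrium support. A transitive disc exists in every population if and only if the payoff matrix or its inverse is transitive and satisfies a four-player inequality. The disc is then always the first or always the last. We also characterize the games without ties whose leading disc always predicts every winner. Finally, we settle a conjecture of Vadori and Savani on sign-rank and cyclic discs: one direction is true and the other is false.

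## 1 INTRODUCTION

Rating systems summarize a table of matchups by a few numbers per player. The Elo score uses one number, and it can misorder the players even in a game without cycles. Bertrand et al. (2023) therefore proposed to rate players through the normal decomposition of the payoff matrix into disc games. Their main theorem says that *at most one* disc is transitive. They call a game transitive when its leading disc is, and they read each player's strength and consistency from that disc.

The theorem does not say whether a transitive disc exists, where it sits, or whether it orders the players correctly. Vadori and Savani (2024) found a transitive game whose discs are all cyclic, and another whose transitive disc gives the wrong order. Moreover, the decomposition changes when some players are entered several times, although no matchup changes. A transitive disc may thus reflect the game, or only the pool of players that was sampled. This leads to the question:

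> *which games have exactly one transitive disc, and in which populations?*

Our contributions are as follows.

- We classify the nondegenerate games that have a transitive disc in no population, in some population, and in every population, and we locate that disc (Theorem 2).
- We give necessary and sufficient four-player conditions for the leading disc to be transitive, and for it to predict every winner, in all populations (Propositions 1 and 2).
- We settle Conjecture 1 of Vadori and Savani (2024) (Theorem 3).

Section 2 recalls games and discs. Section 3 states the results, and Section 4 illustrates them. Proofs are collected in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$. A vector is *positive* if all its entries are positive, and *semipositive* if it is nonnegative and nonzero. For $S\subseteq[n]$, $A_S$ is the principal submatrix and $x_S$ the subvector indexed by $S$. For a weight vector $w$, we set $W=\operatorname{diag}(w)$ and $\langle x,y\rangle_w=x^\top Wy$. The sigmoid is $\sigma$.

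**Related Work.** The closest works are Bertrand et al. (2023) and Vadori and Savani (2024). The first gives the upper bound. The second gives the counterexamples above and recovers the correct order by applying a nonlinear map to the payoffs. We keep the decomposition unchanged and characterize when it succeeds.

Disc decompositions of games go back to Balduzzi et al. (2018, 2019). Strang et al. (2022) developed them for data analysis, and Lechon-Alonso et al. (2025) for evolving populations. The requirement that an evaluation be robust to duplicated players comes from Balduzzi et al. (2018), who introduced Nash averaging for this purpose. For strong stochastic transitivity, see Shah et al. (2017).

Several of our tools are classical. Applying Perron–Frobenius theory to a matrix of minors is the method of Gantmacher and Krein (2002). The logarithmic form of inequality (4) is the condition of Kalmanson (1975). Uniqueness and odd support of the equilibrium are known for tournament games (Laffond et al., 1993), and we reuse that kind of argument.

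## 2 BACKGROUND

### 2.1 Symmetric Zero-Sum Games

A *game* is a nonzero skew-symmetric matrix $A\in\mathbb R^{n\times n}$. Given win probabilities $P$, one may take $A=\operatorname{logit}(P)$ or $A=2P-1$, and our results apply to either. Player $i$ *beats* $j$ if $A_{ij}>0$. The game is:

- *regular* if $A_{ij}\ne0$ for all $i\neq j$;
- *fully transitive* if "beats" is a transitive relation;
- *fully cyclic* if one directed cycle visits all players;
- *strongly stochastically transitive* (SST) if the players can be numbered so that every column of $A$ is nonincreasing.

A *Nash equilibrium* is a probability vector $q$ with $Aq\le0$. A *neutral mixture* is a probability vector $p$ with $Ap=0$.

**Definition 2.1** *(Nondegenerate Game).* A game of rank $2k$ is *nondegenerate* if all its principal submatrices of even order at most $2k$ are invertible.

Nondegenerate games are regular. Every game with off-diagonal payoffs $\pm1$ is nondegenerate, since its principal Pfaffians are odd integers. So is almost every game of each given rank (Lemma 3). Here *almost every* means outside a semialgebraic subset of smaller dimension in the manifold of games of that rank. Such a subset is null and nowhere dense.

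### 2.2 The Disc Decomposition and its Limitations

A *disc* is a game $uv^\top-vu^\top$ of rank two. Its *plane* is its range, $\operatorname{span}(u,v)$.

**Definition 2.2** *(Transitive and Cyclic Discs).* A disc is *transitive* if its plane contains a positive vector. It is *cyclic* if its plane contains no semipositive vector.

Equivalently, the origin lies outside, respectively in the interior of, the convex hull of the points $(u_i,v_i)$. These are the two cases of Bertrand et al. (2023, Proposition 1), who also set the boundary case aside. Both are open conditions on the plane. For a regular disc the boundary case cannot occur, and sorting the points by angle shows that the two cases mean fully transitive and fully cyclic.

**Definition 2.3** *(Decomposition in a Population).* A *population* is a positive vector $w$. A *normal decomposition* of a game $A$ of rank $2k$ in the population $w$ is an expression
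$$
A=\sum_{l=1}^kA^{(l)},\qquad A^{(l)}=\lambda_l\,(u_lv_l^\top-v_lu_l^\top),\qquad\lambda_1\ge\dots\ge\lambda_k>0, \tag{1}
$$
where $u_1,v_1,\dots,u_k,v_k$ are orthonormal for $\langle\cdot,\cdot\rangle_w$. The *leading* disc is $A^{(1)}$ and the *last* disc is $A^{(k)}$.

The uniform population gives the usual decomposition. An integer vector $w$ gives the usual decomposition of the game in which player $i$ is entered $w_i$ times. Multiplying $w$ by a constant does not change the discs. Hence every nonempty open set of populations contains one that is realized by duplicating players.

Multiplying the vectors in (1) by $W^{1/2}$ gives the usual normal decomposition of
$$M_w=W^{1/2}AW^{1/2},$$
and preserves the type and the sign pattern of each disc. The nonzero singular values of $M_w$ are $\lambda_1,\lambda_1,\dots,\lambda_k,\lambda_k$. We call $\lambda_l$ *simple* if it differs from the other $\lambda_m$. The disc $A^{(l)}$ is then unique and varies continuously with $A$ and $w$.

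**Theorem 1** *(At Most One Transitive Disc, Bertrand et al., 2023).* A normal decomposition has at most one transitive disc.

Indeed, no semipositive vector is orthogonal to a positive one. So if one disc is transitive, all the others are cyclic.

## 3 MAIN RESULTS

We proceed in four steps.

- Section 3.1 determines when the leading disc is always transitive, and when it is always correct.
- Section 3.2 finds a transitive disc near the Nash equilibrium.
- Section 3.3 gives the classification.
- Section 3.4 applies it to sign-rank.

### 3.1 Detailed Study of the Leading Disc

**Definition 3.1** *(Four-Point Transitivity).* A game is *four-point transitive* if its players can be numbered so that $A_{ij}>0$ for $i<j$ and
$$A_{ac}A_{bd}\ \ge\ A_{ab}A_{cd}\qquad\text{for all }a<b<c<d. \tag{2}$$

**Proposition 1** *(Transitivity of the Leading Disc).* For a regular game $A$, the following are equivalent.

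- (a) In every population, some normal decomposition has a leading disc that is not cyclic.
- (b) In every population, $\lambda_1$ is simple and the leading disc is transitive.
- (c) $A$ is four-point transitive.
- (d) $A_{ij}=\gamma_i\gamma_jB_{ij}$ for a positive vector $\gamma$ and an SST game $B$.

A transitive disc has the form $\gamma_i\gamma_j(r_i-r_j)$, where Bertrand et al. interpret $\gamma_i$ as consistency. Condition (d) keeps these factors and replaces the additive part by an arbitrary SST game.

A transitive leading disc can still misorder the players. One more inequality is exactly what prevents this.

**Proposition 2** *(Correctness of the Leading Disc).* Let $A$ be regular. The leading disc has the sign pattern of $A$ in every population if and only if
$$A_{ij}A_{ab}\,(A_{ia}A_{jb}-A_{ib}A_{ja})\ge0\qquad\text{for all distinct }i,j,a,b. \tag{3}$$
In that case $\lambda_1$ is always simple. If $A_{ij}>0$ for $i<j$, then (3) reads
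$$A_{ac}A_{bd}\ \ge\ \max\{A_{ab}A_{cd},\ A_{ad}A_{bc}\}\qquad\text{for all }a<b<c<d. \tag{4}$$

For comparison, $A$ is itself a disc exactly when $A_{ac}A_{bd}$ always equals the *sum* of the two products on the right of (4).

### 3.2 Populations Near the Equilibrium

The next result assumes no transitivity of the game.

**Proposition 3** *(A Transitive Disc Near the Equilibrium).* Suppose that $A$ has a unique Nash equilibrium $q$, with support $S\neq[n]$. Then $s=|S|$ is odd. Put $m=(s+1)/2$, and let $w^0\ge0$ be any vector with support $S$.

In every population close enough to $w^0$, the disc $A^{(m)}$ of every normal decomposition is transitive. Moreover, as $w\to q$,
$$A^{(m)}_{ji}\to(Aq)_j\qquad\text{for all }j\in[n],\ i\in S.$$

The number $(Aq)_j$ is the Nash average of player $j$ (Balduzzi et al., 2018). Thus the transitive disc recovers Nash averaging in the limit.

### 3.3 Classification

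**Theorem 2** *(When a Game Has Exactly One Transitive Disc).* Let $A$ be a nondegenerate game.

1. Some population has a transitive disc if and only if $A$ has no neutral mixture. In that case the Nash equilibrium $q$ is unique and its support has odd size $s<n$. In every population close enough to $q$, disc number $(s+1)/2$ is transitive and all the others are cyclic.
2. Every normal decomposition in every population has a transitive disc if and only if one of the following holds:
   - $A$ is four-point transitive. The transitive disc is then always the leading one.
   - $A$ is invertible and $A^{-1}$ is four-point transitive. The transitive disc is then always the last one.
3. Let $n\ge5$ and fix the rank. Almost every game either satisfies one of the two conditions in part 2, or has a nonempty open set of populations in which all $\lambda_l$ are simple and all discs are cyclic.

Both criteria are easy to test. Part 1 is a linear feasibility problem, and part 2 takes $O(n^4)$ arithmetic operations.

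Part 3 explains the all-cyclic example of Vadori and Savani (2024). Almost every fully transitive game on at least five players that violates even one inequality (2) becomes such an example after duplicating players.

The bound $n\geq5$ is sharp. If $n=4$ and the rank is 4, the two planes are orthogonal complements. By hyperplane separation, if one contains no semipositive vector then the other contains a positive vector.

### 3.4 Sign-Rank and Cyclic Discs

The *sign-rank* of a game is the least rank of a skew-symmetric matrix with the same sign pattern. A sign-rank $2r$ is *achieved by cyclic discs* if some sum of $r$ fully cyclic discs has that sign pattern. Vadori and Savani (2024, Conjecture 1) conjectured that a regular game has this property if and only if it is fully cyclic.

**Theorem 3** *(Cyclic Discs Achieve the Sign-Rank).* The sign-rank of a regular game on $n\ge5$ players is achieved by cyclic discs if and only if the game is not fully transitive. In that case the discs can be chosen to form the usual normal decomposition of their sum. For $n\le4$, the sign-rank of every regular fully cyclic game is achieved by one cyclic disc.

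So every regular fully cyclic game has the conjectured property, even with orthogonal discs. The converse fails for every regular game on at least five players that is neither fully transitive nor fully cyclic.

## 4 EXAMPLES

**Example 1** *(Log-Concave Links).* Let $A_{ij}=\gamma_i\gamma_jf(r_i-r_j)$, with $\gamma$ positive and $r_1>\dots>r_n$. Suppose $f$ is odd, and is positive, nondecreasing and log-concave on $(0,\infty)$. For $x,y,z>0$, monotonicity and log-concavity give
$$f(x+y)f(y+z)\ge\max\{f(x)f(z),\ f(x+y+z)f(y)\}.$$
This is (4), so the leading disc gives the exact ranking in every population, without knowledge of $f$ or $\gamma$. This covers the Elo and Thurstone models in probability space, and the links $f(t)=t^p$ for $t>0$, with $p\ge0$.

**Example 2** *(Elo Is Right and the Disc Is Wrong).* Let $n=4$, $A_{14}=2$, and $A_{ij}=1$ for the other pairs $i<j$. This game is SST, so its leading disc is always transitive. However, as the population concentrates equally on players 3 and 4, Lemma 1 gives $A^{(1)}_{12}\to-1$.

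The weighted Elo scores $r$ of $P=\sigma(A)$ satisfy $\sum_jw_j\sigma(r_i-r_j)=\sum_jw_jP_{ij}$. They therefore order the players by average win rate, which is correct here in every population.

**Example 3** *(A Cyclic Game That Always Has a Transitive Disc).* Let $n\ge4$ be even and $A_{ij}=(-1)^{i+j}$ for $i<j$. The cycle $n\to n-1\to\dots\to4\to1\to3\to2\to n$ shows that $A$ is fully cyclic. Its inverse has all entries above the diagonal equal to 1, so it satisfies (2). Hence the last disc of $A$ is transitive in every population.

**Example 4** *(Random Games).* Let $n\ge4$, and let the entries above the diagonal be independent with symmetric densities. We use the sign-flipping argument of Wendel (1962); see Brandl (2017) for equilibria of such games.

By Lemma 3, in a fixed population the discs are almost surely unique and regular. Each plane then meets exactly $2n$ of the $2^n$ open orthants. The law of $A$ is invariant under conjugation by diagonal sign matrices. With Theorem 1, this shows that a transitive disc exists with probability exactly $\lfloor n/2\rfloor\,n\,2^{1-n}$.

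By the same symmetry, a neutral mixture exists with probability $2^{1-n}$ for odd $n$, and the probability is $0$ for even $n$. So a transitive disc is exponentially rare in a fixed population, yet nearly always present near the equilibrium.

**Example 5** *(Nondegeneracy Cannot Be Dropped).* Duplicating a player in Example 3 gives a singular, non-transitive game that always has a transitive disc. So part 2 of Theorem 2 fails for it.

For part 1, take $A=\left(\begin{smallmatrix}0&C\\-C^\top&0\end{smallmatrix}\right)$ with $C=\left(\begin{smallmatrix}1&0\\1&-1\end{smallmatrix}\right)$. It is invertible, so it has no neutral mixture. In every population, $M_w^\top M_w$ consists of two $2\times2$ blocks with the same two distinct eigenvalues. The first block has a positive off-diagonal entry, so its positive eigenvector belongs to the larger eigenvalue. The second has a negative one, so its positive eigenvector belongs to the smaller. Hence no disc is ever transitive.

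## 5 CONCLUSION

For nondegenerate games, we determined when the bound of Bertrand et al. (2023) is attained in some population and when it is attained in all. The first property is common and says little about transitivity. The second is rigid: the game or its inverse must be SST up to consistency factors, and the transitive disc must be first or last.

**Limitation.** Our results concern the exact decomposition of a fully observed matrix. They do not cover fits with the cross-entropy loss or with missing entries. Theorem 2 does not classify degenerate games, although Propositions 1–3 apply to many of them. In Theorem 3, the discs need not share a common cycle through all players.

## A PROOFS OF THEOREMS AND PROPOSITIONS

### A.1 Preliminaries

We use the following standard results.

- **Perron–Frobenius.** The largest eigenvalue of a symmetric, entrywise nonnegative, irreducible matrix is simple and has a positive eigenvector.
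- **Tucker (1956).** Every game has a Nash equilibrium $q$ such that $q-Aq$ is positive. Since $q^\top Aq=0$, the vector $Aq$ is zero on the support of $q$ and negative off it.
- **Semialgebraic dimension** (Bochnak et al., 1998). Taking the closure preserves dimension. For a continuous semialgebraic map defined on $X$, the points whose fibre has dimension at least $d$ form a semialgebraic set of dimension at most $\dim X-d$. Removing a closed semialgebraic set of dimension at most $n-2$ from a connected open subset of $\mathbb R^n$ leaves it connected.

For any $w\ge0$, let $\lambda_l(w)$ be the $2l$-th largest singular value of $M_w$. It is continuous in $w$. For $l\le k$, consider the property

> $(\mathrm P_l)$: for every population $w$, there is a semipositive unit vector $x$ with $M_w^\top M_w\,x=\lambda_l(w)^2x$.

It holds whenever every population has a normal decomposition whose $l$-th disc is not cyclic. By compactness of the sphere, the set of $w\ge0$ for which such an $x$ exists is closed. So it suffices to check $(\mathrm P_l)$ on a dense set of populations, and it then holds for all $w\ge0$.

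We also note that (1) gives
$$AWv_l=\lambda_lu_l,\qquad AWu_l=-\lambda_lv_l. \tag{5}$$

**Lemma 1** *(Two Dominant Players).* Suppose $A_{ab}\ne0$. Let $w$ equal $1$ on $\{a,b\}$ and $\varepsilon$ elsewhere. For small $\varepsilon>0$, $\lambda_1$ is simple. As $\varepsilon\to0$,
$$A^{(1)}_{ij}\to\frac{A_{ia}A_{jb}-A_{ib}A_{ja}}{A_{ab}}.$$
The limit is a disc whose plane is spanned by rows $a$ and $b$ of $A$.

*Proof.* We have $M_w\to M_0=A_{ab}(e_ae_b^\top-e_be_a^\top)$. Hence $\lambda_1\to|A_{ab}|$, the other $\lambda_l$ tend to $0$, and $W^{1/2}A^{(1)}W^{1/2}\to M_0$. It follows that $WA^{(1)}W\to M_0$. By (5),
$$A^{(1)}=\lambda_1^{-2}\,A\,WA^{(1)}W\,A^\top\ \to\ A_{ab}^{-2}\,AM_0A^\top,$$
which is the stated matrix. Rows $a$ and $b$ are independent because $A_{ab}\neq0$. ∎

### A.2 Proof of Proposition 1

Clearly (b) ⇒ (a) ⇒ $(\mathrm P_1)$. We prove $(\mathrm P_1)$ ⇒ (c) ⇒ (d) ⇒ (b).

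**$(\mathrm P_1)$ ⇒ (c).** Suppose $i$ beats $j$, and apply Lemma 1 to this pair. For small $\varepsilon$, $\lambda_1$ is simple, so the plane of $A^{(1)}$ contains a semipositive unit vector $x_\varepsilon$. The matrix $[A^{(1)}\mid x_\varepsilon]$ has rank two, so its limit points have rank at most two. Hence there are $\alpha,\beta$ such that
$$x_h=\alpha A_{ih}-\beta A_{jh}\qquad(h\in[n])$$
defines a semipositive vector. Since $x_j=\alpha A_{ij}$ and $x_i=\beta A_{ij}$, the numbers $\alpha,\beta$ are nonnegative. They are not both zero.

If $j$ beats some $h$ that beats $i$, then $x_h<0$, which is impossible. So there is no 3-cycle. As $A$ is regular, we can number the players so that $A_{ij}>0$ for $i<j$.

Now let $a<b<c<d$ and take $(i,j)=(b,c)$. The inequalities $x_a\ge0$ and $x_d\ge0$ read
$$\beta A_{ac}\ge\alpha A_{ab},\qquad\alpha A_{bd}\ge\beta A_{cd}.$$
If one of $\alpha,\beta$ vanished, so would the other. Both are therefore positive, and multiplying the two inequalities gives (2).

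**(c) ⇒ (d).** Fix $b<n$. By (2) with $c=b+1$, there is $t_b>0$ such that
$$t_b\ge\frac{A_{ab}}{A_{a,b+1}}\quad\text{for all }a<b,\qquad t_b\le\frac{A_{bd}}{A_{b+1,d}}\quad\text{for all }d>b+1.$$
These inequalities say that $A_{bj}\ge t_bA_{b+1,j}$ for $j\notin\{b,b+1\}$. For $j\in\{b,b+1\}$ the same holds because $A_{b,b+1}>0$.

Put $\gamma_1=1$ and $\gamma_{b+1}=\gamma_b/t_b$. Then $B_{ij}=A_{ij}/(\gamma_i\gamma_j)$ has nonincreasing columns.

**(d) ⇒ (b).** Fix $w$ and number the players so that the columns of $B$ are nonincreasing. After multiplying $w$ by a constant, $M=M_w$ has entries $\delta_i\delta_jB_{ij}$, where $\delta$ is a positive unit vector. Let
$$G=M^\top(I-\delta\delta^\top)M.$$
The identity behind Chebyshev's sum inequality gives
$$G_{ab}=\delta_a\delta_b\sum_{i<j}\delta_i^2\delta_j^2\,(B_{ia}-B_{ja})(B_{ib}-B_{jb}).$$
Every term is nonnegative. No column of the regular game $B$ is constant, so the term $(i,j)=(1,n)$ is positive. Thus all entries of $G$ are positive.

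Let $V$ be the eigenspace of $M^\top M$ for $\lambda_1^2$, and let $V_0=\{x\in V:\delta^\top Mx=0\}$. Then $\dim V_0\ge\dim V-1\ge1$, and $Gx=\lambda_1^2x$ on $V_0$. Since $G\preceq M^\top M$, this is the largest eigenvalue of $G$. By Perron–Frobenius, $V_0$ is a line spanned by a positive vector. Hence $\dim V=2$, so $\lambda_1$ is simple and the leading disc is transitive. ∎

### A.3 Proof of Proposition 2

If the leading disc always has the sign pattern of $A$, then $A_{ij}A^{(1)}_{ij}\ge0$. The limit in Lemma 1 gives (3).

Conversely, assume (3). Its left side is unchanged by exchanging $i$ with $j$, or $a$ with $b$. When the pairs $\{i,j\}$ and $\{a,b\}$ intersect, we may thus assume $i=a$, and the left side equals $(A_{ij}A_{ib})^2>0$. All these signs are the same for $M=M_w$ as for $A$.

Consider the operator $\Gamma:X\mapsto MXM^\top$ on skew-symmetric matrices. For the Frobenius inner product it is self-adjoint, with norm at most $\lambda_1^2$. Use as coordinates the entries $X_{ab}$ for which $a$ beats $b$. The matrix of $\Gamma$ is then
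$$\Gamma_{(i,j),(a,b)}=M_{ia}M_{jb}-M_{ib}M_{ja}.$$
It is nonnegative, and its entries are positive for intersecting pairs. It is therefore irreducible.

Let $X=W^{1/2}A^{(1)}W^{1/2}$. By (5), $\Gamma X=\lambda_1^2X$. By Perron–Frobenius, this eigenvalue of $\Gamma$ is simple and all coordinates of $X$ have the same strict sign. The coordinates of $M$ are positive and $\langle X,M\rangle=\|X\|_F^2>0$, so that sign is positive. Thus $A^{(1)}$ has the sign pattern of $A$. If $\lambda_2=\lambda_1$, the second disc would give an independent eigenvector of $\Gamma$, so $\lambda_1$ is simple.

Finally, let $A_{ij}>0$ for $i<j$, and let $a<b<c<d$. For the splittings $ab|cd$, $ad|bc$ and $ac|bd$, condition (3) requires, respectively,
$$A_{ac}A_{bd}-A_{ad}A_{bc}\ge0,\qquad A_{ac}A_{bd}-A_{ab}A_{cd}\ge0,\qquad A_{ab}A_{cd}+A_{ad}A_{bc}\ge0.$$
The third is automatic, and the first two are (4). ∎

### A.4 Proof of Proposition 3

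**Step 1: the equilibrium.** By Tucker's theorem and uniqueness, $Aq$ is zero on $S$ and negative off $S$. Let $z\in\ker A_S$, extended by zero. For small $t$, the normalization of $q+tz$ is again an equilibrium, so $z$ is a multiple of $q$. Thus $\ker A_S=\mathbb Rq_S$. The rank $s-1$ of $A_S$ is even, so $s=2m-1$ is odd.

For $j\notin S$, the matrix $A_{S\cup\{j\}}$ is invertible. Indeed, let $z$ be in its kernel, extended by zero. Then $0=q^\top Az=-z_j(Aq)_j$, so $z_j=0$. Hence $z=tq$, and row $j$ gives $t=0$. In particular $A$ has rank at least $2m$.

Now take any sequence of populations $w\to w^0$, with any normal decompositions. It suffices to prove the claims along a subsequence. Write $\lambda=\lambda_m$ and $\varepsilon=\sum_{j\notin S}w_j\to0$.

**Step 2: $\lambda^2$ is of order $\varepsilon$.** Setting the rows and columns of $M_w$ outside $S$ to zero changes it by $O(\sqrt\varepsilon)$ and leaves a matrix of rank $2m-2$. Hence $\lambda^2=O(\varepsilon)$.

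For the lower bound, choose $j\notin S$ with $w_j\ge\varepsilon/n$. By Step 1, the submatrix of $M_w$ on $S\cup\{j\}$ has determinant at least a positive constant times $\varepsilon$. Its $2m$ singular values are bounded and come in equal pairs, so the square of the smallest is also at least a positive constant times $\varepsilon$. Passing to a submatrix cannot increase singular values. Hence $\varepsilon=O(\lambda^2)$.

**Step 3: a bounded basis of the plane.** In the plane of $A^{(m)}$, choose $x$ with $\|x\|_w=1$ such that $y=AWx$ satisfies $q^\top y=0$. This is possible because it is one linear condition. By (5), $y$ lies in the same plane, and
$$AWy=-\lambda^2x,\qquad A^{(m)}=yx^\top-xy^\top. \tag{6}$$
Since $\|x\|_w=1$, the vectors $x_S$ and $Wx$ are bounded, and so is $y$. The rows in $S$ of the first identity give
$$A_SW_S\,y_S=-\lambda^2x_S-\sum_{j\notin S}w_jy_j\,(A_{ij})_{i\in S}=O(\varepsilon).$$

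At $w=w^0$, the kernel of $A_SW_S$ is spanned by the positive vector $W_S^{-1}q_S$. So the map $z\mapsto(A_SW_Sz,\ q_S^\top z)$ is injective at $w^0$, and uniformly bounded below nearby. Since $q^\top y=0$, we get $y_S=O(\varepsilon)$, and therefore $Wy=O(\varepsilon)$. By Step 2, the whole vector $x=-AWy/\lambda^2$ is bounded.

**Step 4: the limit.** Along a subsequence, $x\to x^0$, with $\sum_{i\in S}w_i^0(x_i^0)^2=1$. The vector $p=W^0x^0$ is thus nonzero and supported in $S$, and $y\to Ap$. Since $y_S\to0$, Step 1 gives $p=\theta q$ with $\theta\ne0$. Replacing $(x,y)$ by $(-x,-y)$ if needed, assume $\theta>0$.

Now $x^0$ is positive on $S$, while $-\theta Aq$ is zero on $S$ and positive off $S$. For a small fixed $\eta>0$, the vector $\eta x^0-\theta Aq$ is therefore positive. It is the limit of $\eta x-y$, which lies in the plane of $A^{(m)}$. So this disc is eventually transitive.

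If $w^0=q$, then $x^0_i=\theta$ on $S$, and the normalization forces $\theta=1$. For $i\in S$, (6) gives $A^{(m)}_{ji}=y_jx_i-x_jy_i\to(Aq)_j$. ∎

### A.5 Proof of Theorem 2

The first lemma rules out the intermediate positions.

**Lemma 2** *(First or Last).* Let $A$ be nondegenerate and satisfy $(\mathrm P_l)$ for some $l\le k$. Then $A$ is four-point transitive, or $A$ is invertible and $A^{-1}$ is four-point transitive.

*Proof.* If $l=1$, then $A$ is four-point transitive by Section A.2. Assume $l\ge2$. We first show that $n=2l$.

Otherwise, choose a set $J$ of $2l+1$ players. By nondegeneracy, $A_J$ has rank $2l$, and a vector $\kappa$ spanning its kernel has no zero entry. Since $|J|\ge5$, three entries of $\kappa$ have the same sign, which we may take to be positive. Let $T$ consist of these three players, and let $K=J\setminus T$. Then $A_K$ has order $2l-2$ and is invertible.

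Let $w$ equal $1$ on $K$, $\varepsilon^2$ on $T$, and $0$ off $J$. Property $(\mathrm P_l)$ extends to this $w$ and gives a semipositive unit vector $x^\varepsilon$. For $\varepsilon>0$ we have $\lambda_l(w)>0$, so $x^\varepsilon$ lies in the range of $M_w$. It is thus supported in $J$ and orthogonal to the kernel vector $(\varepsilon\kappa_K,\kappa_T,0)$:
$$\varepsilon\,\kappa_K^\top x^\varepsilon_K+\kappa_T^\top x^\varepsilon_T=0.$$

Let $x$ be a limit point as $\varepsilon\to0$. Then $\kappa_T^\top x_T=0$ and $x_T\geq0$, so $x_T=0$. Also $M_w\to A_K\oplus0$, which has rank $2l-2$. Hence $\|M_wx^\varepsilon\|=\lambda_l(w)\to0$, which gives $A_Kx_K=0$ and $x_K=0$. This contradicts $\|x\|=1$.

So $n=2l$, which means that $l=k$ and $A$ is invertible. By Jacobi's identity,
$$\big((A^{-1})_{ij}\big)^2=\frac{\det A_{[n]\setminus\{i,j\}}}{\det A}\ne0\qquad(i\neq j),$$
so $A^{-1}$ is regular. Moreover,
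$$M_w^{-1}=W^{-1/2}A^{-1}W^{-1/2}. \tag{7}$$
Inverting a skew-symmetric matrix preserves its singular subspaces and reverses their order. Hence $A^{-1}$ satisfies $(\mathrm P_1)$, and Section A.2 applies to it. ∎

**Proof of part 1.** A neutral mixture is orthogonal to the range of $A$. If one exists, that range contains no positive vector, so no disc is ever transitive.

Suppose there is none. Take $q$ from Tucker's theorem, with support $S$ of size $s$. Then $(Aq)_S=0$ and $Aq\ne0$. By nondegeneracy, any $2k$ rows span the row space of $A$, so $s<2k\le n$. Since $A_S$ is singular, $s$ is odd. Its principal submatrices of order $s-1$ are invertible, so $\ker A_S=\mathbb Rq_S$.

For any equilibrium $p$ we have $0\ge p^\top Aq=-q^\top Ap\ge0$. Hence $p$ is supported in $S$ and $(Ap)_S=0$, which gives $p=q$. Proposition 3 now applies. The other discs are cyclic, as noted after Theorem 1. ∎

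**Proof of part 2.** Sufficiency and the position of the disc follow from Proposition 1, applied to $A$ or, through (7), to $A^{-1}$.

For necessity, suppose every normal decomposition in every population has a transitive disc. We claim that the value $\lambda_l$ of a transitive disc is always simple. Otherwise $\lambda_l=\lambda_m$ for some $m\ne l$. For $t\in[0,\pi/2]$, replace $(u_l,u_m)$ by
$$(\cos t\;u_l+\sin t\;u_m,\ \ -\sin t\;u_l+\cos t\;u_m),$$
and transform $(v_l,v_m)$ in the same way. This gives a normal decomposition for every $t$. The other discs are unchanged and cyclic, so exactly one of discs $l$ and $m$ is transitive. The two alternatives define disjoint open sets covering $[0,\pi/2]$. The first contains $0$ and the second contains $\pi/2$. This contradicts connectedness and proves the claim.

Let $U_l$ be the set of populations in which $\lambda_l$ is simple and $A^{(l)}$ is transitive. These sets are open, they are disjoint by Theorem 1, and they cover $(0,\infty)^n$ by the claim. Hence one of them is all of $(0,\infty)^n$. Then $(\mathrm P_l)$ holds, and Lemma 2 concludes. ∎

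For part 3, let $\mathcal R$ be the manifold of games of rank $2k$ on $n$ players, and let $N=2kn-k(2k+1)$ be its dimension.

**Lemma 3** *(General Position).* Let $n\ge4$, and decompose in the uniform population.

1. Let $\mathcal Z\subset\mathcal R$ consist of the games for which some $\lambda_l$ is not simple, or the plane of some disc contains a nonzero vector with three zero entries. Then $\dim\mathcal Z\le N-2$.
2. The games in $\mathcal R$ that are degenerate, or have a disc that is not regular, form a set of dimension at most $N-1$.

*Proof.* All these sets are semialgebraic. Orthonormal $2k$-frames in $\mathbb R^n$ form a manifold of dimension $N$. Formula (1) maps the pairs (frame, $\lambda$), which have dimension $N+k$, onto $\mathcal R$. Rotating each pair $(u_l,v_l)$ leaves every disc unchanged, which accounts for $k$ dimensions in each fibre.

The parameters with two equal values $\lambda_l$ have dimension at most $N+k-1$. Their fibres have dimension at least $k+2$, because $U(2)\times U(1)^{k-2}$ acts freely on the vectors $u_l+\mathrm iv_l$ and preserves the game. Their image has dimension at most $N-3$.

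The map sending a frame to its $l$-th plane is a fibre bundle over the Grassmannian of planes. A plane contains a nonzero vector vanishing at three given coordinates exactly when the corresponding $3\times2$ submatrix of $[u_l\ v_l]$ has rank at most one. This condition has codimension two. A tie in the disc is the vanishing of a $2\times2$ minor, which has codimension one. Both conditions are invariant under the $k$ rotations, so their images have dimension at most $N-2$ and $N-1$.

Finally, each principal minor of even order at most $2k$ of $\sum_l(u_lv_l^\top-v_lu_l^\top)$ is a nonzero polynomial in the unconstrained vectors $u_l,v_l$. So the degenerate games have empty interior in $\mathcal R$, hence dimension at most $N-1$. ∎

**Proof of part 3.** The map $(A,w)\mapsto(M_w,w)$ is a semialgebraic homeomorphism of $\mathcal R\times(0,\infty)^n$. By Lemma 3, the set $\{(A,w):M_w\in\mathcal Z\}$ has dimension at most $N+n-2$. The games $A$ whose fibre $\{w:M_w\in\mathcal Z\}$ has dimension at least $n-1$ therefore form a set of dimension at most $N-1$.

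Fix a nondegenerate $A$ outside this set. Let $\Omega$ be the complement in $(0,\infty)^n$ of the closure of its fibre. Then $\Omega$ is open, dense and connected. On $\Omega$ all $\lambda_l$ are simple, so the planes vary continuously.

Let $F_l$ be the set of $w\in\Omega$ for which the $l$-th plane contains a semipositive vector. It is closed in $\Omega$. Such a vector has at most two zero entries. Since $n\ge5$, any two such vectors share a positive coordinate and cannot be orthogonal. So the sets $F_l$ are pairwise disjoint.

If they cover $\Omega$, connectedness gives $F_l=\Omega$ for some $l$. Then $(\mathrm P_l)$ holds by density, and Lemma 2 shows that $A$ satisfies one of the conditions in part 2. Otherwise $\Omega\setminus\bigcup_lF_l$ is a nonempty open set on which all discs are cyclic. ∎

### A.6 Proof of Theorem 3

A regular fully transitive game has the sign pattern of an additive game, so its sign-rank is two. A disc with that sign pattern is not fully cyclic. This proves one direction.

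Now let $A$ be regular and not fully transitive, with $n\ge5$ and sign-rank $2r$.

**Step 1: $2r<n$.** This is clear for odd $n$. For even $n$, we show that the Pfaffian of $A$ has terms of both signs. Relabelling the players, or conjugating by a diagonal sign matrix, multiplies all terms by a common sign. So for this purpose we may assume that player 1 beats everyone.

Among any four other players, one beats two of the remaining three, which gives a transitive triple. We may therefore also assume $A_{ij}>0$ for $1\le i<j\le4$. The matchings $\{12,34\}$ and $\{13,24\}$, completed in the same way, then give terms of opposite signs.

Multiplying the entries of one perfect matching by a large constant makes its term dominate. So the Pfaffian takes both signs on the convex set of games with the sign pattern of $A$. It therefore vanishes somewhere on that set, and $2r<n$.

**Step 2: choosing the discs.** Let $\mathcal O$ be the set of games of rank $2r$ with the sign pattern of $A$. It is a nonempty open subset of $\mathcal R$, with $k=r$. No game in $\mathcal O$ is fully transitive, and none is invertible by Step 1. By part 3 of Theorem 2, there are $B\in\mathcal O$ and a population $w$ in which all $\lambda_l$ are simple and all discs of $B$ are cyclic.

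The game $W^{1/2}BW^{1/2}$ lies in $\mathcal O$ and has these two properties in the uniform population. Both are open conditions in $\mathcal R$. By Lemma 3, a small perturbation within $\mathcal O$ also makes all $r$ discs regular. A regular cyclic disc is fully cyclic, so these discs are as required.

**Small games.** Up to relabelling, there is one regular fully cyclic sign pattern on three players and one on four. They are realized by the discs whose points are unit vectors at angles $(0^\circ,120^\circ,240^\circ)$ and $(0^\circ,100^\circ,200^\circ,270^\circ)$. ∎
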